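\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=32mm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{subthm}{Theorem}
\renewcommand{\thesubthm}{1.\Alph{subthm}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal N}
\newcommand{\B}{\mathcal B}
\newcommand{\x}{\mathbf x}
\newcommand{\muv}{\boldsymbol\mu}
\newcommand{\etav}{\boldsymbol\eta}
\newcommand{\thv}{\boldsymbol\theta}
\newcommand{\mumin}{\mu_{\min}}
\newcommand{\Mc}{M_c}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Instance-Optimal Communication for\\ Distributed Sparse Normal Means Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
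\maketitle

\begin{abstract}
We study exact support recovery of a $K$-sparse vector $\muv\in\R^d$ from Gaussian samples held by $M$ machines, each linked only to a fusion center. Amiraz, Krauthgamer and Nadler showed that if the nonzero entries are at least $\sqrt{2r\log d}$ with $r<1$, and there are enough machines, then $O(Kd^{(1-\sqrt r)^2}\log^{2.5}d)$ bits suffice. They left open whether their tradeoff is optimal. We determine the communication required by \emph{each individual vector} in the sublinear range, up to polylogarithmic factors in the numbers of bits and machines. It is an explicit function of all the entries of $\muv$. A one-shot algorithm that knows only the smallest nonzero value attains it. No protocol does better, even with unlimited rounds and with knowledge of $\muv$ up to a permutation. For example, at $K=d^{1/4}$ and $r=1/4$ there are vectors on which our algorithm sends $d^{1/4+o(1)}$ bits, whereas the earlier algorithms need more than $d^{0.38}$ bits under every tuning. The same bounds give the minimax exponent for polynomial sparsity, and show that strengthening some entries of $\muv$ can make recovery polynomially more expensive.
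\end{abstract}

\section{Introduction}

When data are spread over many machines, the number of bits sent across the network can limit inference as much as the number of samples does. A common architecture is the star, in which every machine has a private link to a fusion center. The simplest schemes on a star are one-shot: the center contacts some of the machines, receives one message from each, and computes an estimate.

For high-dimensional means, minimax estimation typically requires communication at least linear in the dimension \citep{zhang2013}, and sparsity does not remove this barrier \citep{shamir2014,braverman2016,han2018}. The hard instances behind these results have very weak signals. It is therefore natural to ask how many bits are needed for a given signal of moderate strength.

We address this question in the sparse normal means model. Machine $i\in[M]$ observes $\x_i\sim\Nor(\muv,\mathbf I_d)$, independently of the other machines. The vector $\muv$ has $K$ nonzero entries, each at least $\mumin=\sqrt{2r\log d}$, and the center has to output its support $S$. Communication in both directions is counted. \citet{amiraz2022} introduced two one-shot voting schemes for this problem, Top-$L$ and thresholding, in which each machine reports the indices of its largest observations. Given enough machines, they recover $S$ with
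\begin{equation}\label{eq:akn}
O\left(K\,d^{(1-\sqrt r)^2}\log^{2.5}d\right)
\end{equation}
bits. That work asks whether its tradeoff between signal-to-noise ratio (SNR) and communication is optimal. It also asks whether sublinear communication is possible when $M$ is close to the centralized limit $1/r$.

Our main contribution is to replace \eqref{eq:akn} by a bound that is nearly tight for every vector. It is stated in terms of a quantity $\B(\muv,m)$, defined in Eq.~\eqref{eq:B}, in which $m$ plays the role of the number of machines.
First, we present a one-shot Window algorithm that uses $O(m\log^{1.5}d)$ machines and $O(\B(\muv,m)\log^2d)$ bits, without knowing $K$. It favors observations in a narrow, data-chosen interval over the largest ones. Its guarantee is never worse than \eqref{eq:akn}, and on some vectors it is polynomially cheaper than every tuning of the two earlier algorithms.
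Second, we prove that every protocol with $M$ machines needs $\Omega(\B(\muv,CM)/\log^5d)$ bits on a random permutation of $\muv$, whatever its number of rounds.
Third, we derive the optimal exponents. For $K=d^\alpha$ with $\alpha+r<1$ and sufficiently many machines, the minimax communication is
\[
K\cdot d^{(\sqrt{1-\alpha}-\sqrt r)^2+o(1)} .
\]
In contrast, $(K+d^{(1-\sqrt r)^2})d^{o(1)}$ bits suffice when all nonzero entries equal $\mumin$. Thus \emph{the weakest signal is not the hardest one}.
Finally, we show that $\lceil(1+\epsilon)/r\rceil$ machines already allow sublinear communication if $K=d^{o(1)}$ and $r\ge 3\log\log d/\log d$.

These results have three limitations. Our bounds differ by polylogarithmic factors in both bits and machines. They match for vectors whose smallest nonzero entry equals the value $\mumin$ given to the algorithm, although the upper bound holds without this equality. Lastly, we treat only Gaussian noise and nonnegative entries, which is the setting of Theorems 1 and 2 of \citet{amiraz2022}.

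\paragraph{Paper organization.}
Section \ref{sec:snr} defines the benchmark $\B$. Section \ref{sec:algs} gives the algorithms and their guarantees. Section \ref{sec:lower} states the lower bound and the resulting exponents, and Section \ref{sec:prev} compares our results with the literature. The proofs are in the appendix.

\paragraph{Notation.}
Logarithms are natural, but entropy $H$ and mutual information $I$ are in bits. We write $Z$ for a standard normal variable, $\phi$ for its density and $\Phi^c(t)=\Pr[Z>t]$. The letters $c,C$ denote positive universal constants that may change from line to line. Throughout, $d$ exceeds a universal constant, and $o(1)$ refers to $d\to\infty$.

\section{SNR regime and a signal-dependent benchmark}\label{sec:snr}

Let $\mumin=\sqrt{2r\log d}$, where $0<r\le1$ may depend on $d$. We call $\muv$ \emph{admissible} if it has $1\le K\le d/2$ nonzero entries, all at least $\mumin$. All parties know $d$, $M$ and $r$. \citet{amiraz2022} use $\log(d-K)$ in place of $\log d$, which changes \eqref{eq:akn} only by a constant factor.

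For a level $t\ge\mumin$, define
\begin{equation}\label{eq:F}
F(t)=e^{(t-\mumin)^2/2}\Big(\sqrt{\log d}+\sum_{j=1}^d e^{-(t-\mu_j)^2/2}\Big).
\end{equation}
Up to logarithmic factors, the first factor is the number of machines needed until one of them observes an entry of size $\mumin$ near level $t$. The second is the cost of contacting one machine and listing all its observations near that level. With $m\ge1$ machines only levels up to about $\mumin+\sqrt{2\log m}$ are reached. Our benchmark is
\begin{equation}\label{eq:B}
\B(\muv,m)=K+\min\left\{F(t):\ \mumin\le t\le\mumin+\sqrt{2\log m}\right\}.
\end{equation}
To see where the minimum lies, write $F=F_0+F_1$, where
\begin{equation}\label{eq:split}
\begin{split}
F_0(t)&=(d-K)\,e^{\mumin^2/2-\mumin t},\\
F_1(t)&=\sqrt{\log d}\;e^{(t-\mumin)^2/2}+\sum_{j\in S}e^{(\mu_j-\mumin)(t-(\mu_j+\mumin)/2)} .
\end{split}
\end{equation}
The term $F_0$ comes from the zero entries and is decreasing. The term $F_1$ is nondecreasing on $[\mumin,\infty)$. Raising the level therefore helps, by more than a factor of two, only while pure noise dominates the observations at that level.

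\section{One-shot algorithms for support recovery}\label{sec:algs}

We treat two regimes of $M$. Theorem \ref{thm:window}, our main upper bound, applies once $M$ exceeds a constant multiple of $\log^{1.5}d$. Theorem \ref{thm:few} is a simple complement for fewer machines. In both, as in \citet{amiraz2022}, the center decides by counting votes.

\subsection{Window Algorithm}

Under thresholding, a strong entry is reported by every machine, although $O(\log d)$ reports would identify it. The Window algorithm subsamples such reports heavily. It detects weak entries by their visits to one short interval, which each machine chooses using a random half of its coordinates.

Given a parameter $m\ge1$, let $w=1/\sqrt{\log d}$ and $T=\max\{\mumin,\sqrt{2\log(dw)}\}$, and set
\begin{equation}\label{eq:t01}
t_0=\max\{\mumin,\,4/\mumin\},\qquad t_1=\min\big\{T,\ \mumin+\sqrt{2\log m}\big\}.
\end{equation}
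Suppose $t_0\le t_1$, and let $\ell=\lfloor(t_1-t_0)/w\rfloor$. For $0\le k\le\ell$ define
\begin{equation}\label{eq:windows}
s_k=t_0+kw,\qquad I_k=[s_k,s_k+w),\qquad p_k=\Pr[\mumin+Z\in I_k],\qquad p=p_\ell .
\end{equation}
Since $p\le p_k\le1/2$, the sampling probabilities in Algorithm \ref{alg:window} are at most one.

\begin{algorithm}[t]
\caption{Window}\label{alg:window}
\vspace{4pt}
\textbf{At the fusion center:}
\begin{algorithmic}[1]
\State send a one-bit request to each of the first $\Mc=\lceil 32\log d/p\rceil$ machines
\end{algorithmic}
\textbf{At each machine $i=1,\dots,\Mc$:}
\begin{algorithmic}[1]
\State put each $j\in[d]$ in a pilot set $U_i$ independently with probability $1/2$
\State let $N_k=|\{j\in U_i: x_{i,j}\in I_k\}|$, and let $\hat k$ be the first minimizer of $N_k/p_k$
\State independently for each $j\notin U_i$, vote for $j$ with probability
\[
p/p_{\hat k}\ \text{ if } x_{i,j}\in I_{\hat k},\qquad 2p\ \text{ if } x_{i,j}\ge s_{\hat k}+w,\qquad 0\ \text{ otherwise}
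\]
\State send the number of votes and the list of voted indices
\end{algorithmic}
\textbf{At the fusion center:}
\begin{algorithmic}[1]
\State return the set $\hat S$ of indices with more than $\Mc p/4$ votes
\end{algorithmic}
\end{algorithm}

\begin{subthm}\label{thm:window}
There is a universal constant $C_0$ with the following property. Let $m\ge1$ and $M\ge C_0m\log^{1.5}d$, and let $\muv$ be admissible. If $t_0\le t_1$, then $\Mc\le M$, and the Window algorithm returns $S$ with probability at least $1-1/d$ using
\begin{equation}\label{eq:oracle}
O\Big(\big(K+\min_{t_0\le t\le t_1}F(t)\big)\log^2d\Big)
\end{equation}
bits in expectation. If $\mumin\ge2$ or $\B(\muv,m)\le d/250$, then $t_0\le t_1$ holds automatically and the expected communication is
\[
O\big(\B(\muv,m)\log^2d\big).
\]
\end{subthm}

To compare with \eqref{eq:akn}, take $m=d^{(1-\sqrt r)^2}$, so that $t_1=T$. For $r$ bounded away from one, this requires the same order of machines as Theorem 2.C of \citet{amiraz2022}. The SNR condition of that theorem gives $\mumin\sqrt{2\log d}>2\log10>4.6$, and hence $t_0\le T$. By Lemma \ref{lem:B}(c) in the appendix, $F(T)\le2F(\sqrt{2\log d})$. Thus for every admissible vector, \eqref{eq:oracle} is
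\[
O\left(\big(K+\sqrt{\log d}\big)\,d^{(1-\sqrt r)^2}\log^2d\right),
\]
which is at most \eqref{eq:akn}. This crude estimate treats every support entry as if it lay at the reporting level. Corollary \ref{cor:two} shows that the actual saving can be a power of $d$.

\subsection{Thresholding with few machines}

Near the centralized limit $M=1/r$, nearly every sample of a support entry is needed. We therefore set the threshold slightly below $\mumin$ and require an almost unanimous vote.

\begin{subthm}\label{thm:few}
Let $0<\delta<1$ and $\Mc\le M$. Suppose each of $\Mc$ machines sends the indices $j$ with $x_{i,j}>(1-\delta)\mumin$, and the center keeps those with at least $(1-\delta)\Mc$ votes. For every admissible $\muv$, the error probability is at most
\[
2^{\Mc}\left(d^{1-(1-\delta)^3r\Mc}+Kd^{-\delta^3r\Mc}\right),
\]
and the expected communication is $O\big(\Mc(K+d^{1-(1-\delta)^2r})\log d\big)$.
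\end{subthm}

For example, fix $\epsilon>0$ and suppose that $K=d^{o(1)}$ and $r\ge3\log\log d/\log d$. Take $\Mc=\lceil(1+\epsilon)/r\rceil$ and a fixed $\delta\le0.1$ with $(1-\delta)^3(1+\epsilon)>1$. Then $2^{\Mc}=d^{o(1)}$, so the error probability tends to zero. The communication is $O((K+d\log^{-2.4}d)\log^2d)=o(d)$. For these SNRs, sublinear communication is thus possible down to a factor $1+\epsilon$ from the centralized limit, which covers the corresponding part of the region left open in Figure 1 of \citet{amiraz2022}.

\section{Optimality among interactive protocols}\label{sec:lower}

\subsection{A lower bound for every mean vector}

We now allow arbitrary protocols on the star, also known as the coordinator model. In each step the center selects a machine, sends it a bit and receives a bit. The center's actions, including its decision to stop, may depend on everything it has seen. A reply may depend on the machine's sample and on the history of its own link. Shared and private randomness are free. Any scheme with self-delimiting messages, in which machines speak only when contacted, has this form up to a constant factor in communication.

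Let $B^*(\muv,M)$ be the infimum of the expected communication over protocols that recover the support with probability at least $2/3$ when the mean is a uniformly random permutation of $\muv$. Such a protocol may be designed for the exact values of the entries of $\muv$.

\begin{thm}\label{thm:lower}
There are universal constants $c>0$ and $C_1\ge1$ with the following property. Let $\muv$ be admissible with smallest nonzero entry equal to $\mumin$, and let $\log M\le\log^2d$. Then
\[
B^*(\muv,M)\ \ge\ \frac{c\,\B(\muv,C_1M)}{\log^5d}.
\]
\end{thm}

The intuition is as follows. The center can find the strong entries cheaply, but a machine does not know where they are. A machine that happens to see the weak entry at level $t$ cannot tell it apart from its other observations at that level. Finding the one that the center does not already know is a problem similar to set disjointness. Its cost is about the number of observations at the least crowded level up to $t$, and it must be paid separately on each link.

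Together with Section \ref{sec:algs}, the theorem shows that interaction and knowledge of the amplitudes give almost no advantage.

\begin{corollary}\label{cor:opt}
Fix $r\in(0,1)$, and let $\muv$ and $M$ vary with $d$ subject to the conditions of Theorem \ref{thm:lower}. Run the Window algorithm with $m=M/(C_0\log^{1.5}d)$ whenever $m\geq1$.
\begin{enumerate}
\item[(a)] If $M\ge d^{\epsilon}$ for a fixed $\epsilon>0$, its expected communication is at most $B^*(\muv,M)\,(\log d)^{O_\epsilon(1)}$. If $m\ge d^{(1-\sqrt r)^2}$, it is $O(B^*(\muv,M)\log^7d)$.
\item[(b)] If $M\to\infty$, or if $K=d^{o(1)}$ and $M>1/r$, then $B^*(\muv,M)=\B(\muv,M)\,d^{o(1)}$. This value is attained by one of the two algorithms of Section \ref{sec:algs}.
\end{enumerate}
\end{corollary}

\subsection{Communication exponents}

The dependence on $\muv$ is already visible for vectors with two nonzero values. For $A\ge\sqrt r$, let $\muv^{A}$ have one entry equal to $\mumin$ and $K-1$ entries equal to $A\sqrt{2\log d}$.

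\begin{corollary}\label{cor:two}
Fix $\alpha,\beta,r>0$ with $\alpha+r<1$, and let $K=\lceil d^\alpha\rceil$ and $M=\lceil d^\beta\rceil$.
\begin{enumerate}
\item[(a)] For fixed $A\ge\sqrt r$, both $B^*(\muv^A,M)$ and the expected communication of the Window algorithm equal $d^{\rho(A)+o(1)}$, where
\[
\rho(A)=\max\left\{\alpha,\ 1+r-2\sqrt r\,\min\Big\{1,\ \frac{1-\alpha+A^2}{2A},\ \sqrt r+\sqrt\beta\Big\}\right\}.
\]
\item[(b)] Among protocols that succeed with probability at least $2/3$ on every admissible vector with $K$ nonzero entries, the least worst-case expected communication is
\[
d^{\,1+r-2\sqrt r\min\{\sqrt{1-\alpha},\ \sqrt r+\sqrt\beta\}+o(1)}.
\]
\item[(c)] Fix $A\ge\sqrt{1-\alpha}$. Consider the Top-$L$ algorithm of \citet{amiraz2022} with any $L\ge K$, or their thresholding algorithm with any threshold, run on any number of machines. If it succeeds with probability at least $2/3$ on a random permutation of $\muv^A$, then its expected communication is at least $d^{1+r-2\sqrt{r(1-\alpha)}-o(1)}$.
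\end{enumerate}
\end{corollary}

Suppose that $\beta\ge(1-\sqrt r)^2$. Then $\rho(A)=\max\{\alpha,(1-\sqrt r)^2\}$ both at $A=\sqrt r$ and for all $A\ge1+\sqrt\alpha$. In between, at $A=\sqrt{1-\alpha}$, it takes the strictly larger value $\alpha+(\sqrt{1-\alpha}-\sqrt r)^2$. Entries of intermediate strength thus mask a weak entry, while very strong ones do not. By part (c), the earlier algorithms pay the worst-case price in both situations. For $\alpha=r=1/4$ and $A\ge3/2$, the exponent in \eqref{eq:akn} is $1/2$, no tuning of those algorithms gets below $(5-2\sqrt3)/4\approx0.384$, and the Window algorithm attains $1/4$.

\begin{remark}\label{rem:board}
The lower bound depends on the links being private. Fix $r\in(0,1)$ and $m=d^{(1-\sqrt r)^2}$, and suppose all messages are written on a public blackboard. Run Algorithm \ref{alg:window} with $\hat k=\ell$, which does not affect its correctness proof. Let the machines speak in turn and omit indices that have already passed the vote threshold. The output is unchanged. There are now $O(K\log d)$ votes for support indices, and $O(F_0(s_\ell)\log d)$ other votes in expectation by Eq.~\eqref{eq:nullvote}. Hence $(K+d^{(1-\sqrt r)^2})d^{o(1)}$ bits suffice for every admissible vector, which is polynomially less than in Corollary \ref{cor:two}(b).
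\end{remark}

\section{Relation to previous works}\label{sec:prev}

\subsection{Support recovery with sublinear communication}

The closest work is \citet{amiraz2022}. From it we take the model, the idea that $O(\log d)$ votes out of many machines identify a support index, and the tradeoff between the reporting level and the number of machines. The upper bound in Corollary \ref{cor:two}(b) also follows from their Theorem 2.B if the number of contacted machines is tuned to $K$. To our knowledge, the matching lower bound, the signal-dependent characterization and an algorithm attaining it are new. Theorem \ref{thm:few} is their thresholding rule with a different threshold and vote requirement.

\citet{fonseca2023} extended voting to sparse linear regression, without requiring knowledge of $K$. \citet{amiraz2024} analyzed distributed orthogonal matching pursuit, and again asked for the optimal dependence of communication on the SNR. Both works give recovery guarantees for particular algorithms. Comparing an algorithm with one that knows the input up to a permutation is a standard form of instance optimality in other areas \citep{afshani2017,orlitsky2015}.

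\subsection{Lower bounds in distributed settings}

\citet{braverman2016} proved a distributed data processing inequality for blackboard protocols and applied it to sparse means with weak signals. \citet{acharya2022} showed that interaction can save a logarithmic factor in sparse mean estimation, and a polynomial factor under block sparsity. More recently, \citet{garg2026} generalized the inequality of Braverman et al., and \citet{kazemi2026} characterized the information complexity of the coin problem in the broadcast model. By Remark \ref{rem:board}, no bound that is valid for blackboard protocols can imply Theorem \ref{thm:lower} or Corollary \ref{cor:two}(b).

Bounds that exploit private links are known for combinatorial problems such as set disjointness \citep{phillips2012,braverman2013}, and we follow their strategy of studying one link at a time. Our proof borrows two more specific tools. One is the subadditivity of Hellinger distance over machines \citep{jayram2009,braverman2016}. The other is the path argument of \citet{baryossef2004} for the gap-$\ell_\infty$ problem, which we adapt in Lemma \ref{lem:path}. The main new step is Lemma \ref{lem:embed}, which embeds this two-party problem in the Gaussian sample of a random permutation of an arbitrary vector.

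\appendix
\section{Proofs}

Throughout the appendix we write $\mu=\mumin$. We use the bound $\Phi^c(y)\le e^{-y^2/2}$ for $y\ge0$, and the following consequence of $w=1/\sqrt{\log d}$:
\begin{equation}\label{eq:smooth}
|y|\le2\sqrt{\log d}\ \text{ and }\ |y'-y|\le w\quad\Longrightarrow\quad e^{-3}\le\phi(y')/\phi(y)\le e^3 .
\end{equation}
We also use the Chernoff bounds. If $X$ is a sum of independent Bernoulli variables and $\lambda=\E X$, then $\Pr[X\le\lambda/2]\le e^{-\lambda/8}$ and $\Pr[X\ge(1+\delta)\lambda]\le e^{-\delta^2\lambda/(2+\delta)}$ for $\delta\geq0$.

\begin{lemma}\label{lem:B}
Let $\muv$ be admissible and $1\le m\le m'$. Then:
\begin{enumerate}
\item[(a)] $d^{1-r}/2\le F(\mu)\le K+\sqrt{\log d}+d^{1-r}$;
\item[(b)] $\B(\muv,m')\le\B(\muv,m)\le e^{\mu(\sqrt{2\log m'}-\sqrt{2\log m})}\,\B(\muv,m')$;
\item[(c)] $F(T)\le2F(t)$ for all $t\ge T$.
\end{enumerate}
\end{lemma}
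\begin{proof}
Part (a) follows from \eqref{eq:F}. By \eqref{eq:split}, $F(t)\le e^{\mu(t'-t)}F(t')$ whenever $\mu\le t\le t'$, which gives (b). For (c), $de^{-T^2/2}\le\sqrt{\log d}$ implies $F_0(T)\le F_1(T)$, and so $F(T)\le2F_1(T)\le2F_1(t)$.
\end{proof}

For distributions on a finite set, let $h^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. The Hellinger distance $h$ is a metric, and total variation distance is at most $\sqrt2\,h$. The function $h^2$ is jointly convex and does not increase under data processing. If two joint laws have the same marginal for one variable, their $h^2$ is the average of the $h^2$ between the conditional laws given that variable. We cite two further results.

\begin{lemma}[{\citealp[Lemma 6.2]{baryossef2004}}]\label{lem:js}
If $V$ is a uniform bit and $Y$ has law $P_v$ given $V=v$, then $I(V;Y)\ge h^2(P_0,P_1)$.
\end{lemma}

\begin{lemma}[{\citealp[Lemma 2]{braverman2016}, based on \citealp{jayram2009}}]\label{lem:sub}
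Fix a deterministic blackboard protocol with $M$ machines and two input distributions $P_0,P_1$. For $\mathbf b\in\{0,1\}^M$, let $\mathcal L_{\mathbf b}$ be the law of the transcript when the inputs are independent and that of machine $i$ has law $P_{b_i}$. Let $\mathbf e_i$ be the $i$-th unit vector. For a universal constant $C_*\ge1$,
\[
h^2(\mathcal L_{\mathbf 0},\mathcal L_{\mathbf 1})\le C_*\sum_{i=1}^M h^2(\mathcal L_{\mathbf 0},\mathcal L_{\mathbf e_i}).
\]
\end{lemma}
Lemma \ref{lem:sub} applies to the full transcript of a deterministic protocol on the star, since such a protocol can be run on a blackboard.

\subsection{Proof of Theorem \ref{thm:window}}

Assume first that $t_0\le t_1$, and let $F_\circ=\min_{t_0\le t\le t_1}F(t)$. The windows cover $[t_0,t_1]$, and $t_1\le\sqrt{2\log d}$. By \eqref{eq:smooth},
\begin{equation}\label{eq:pk}
c\,w\,e^{-(t-\mu)^2/2}\le p_k\le w\qquad\text{for all }t\in I_k\cap[t_0,t_1].
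\end{equation}

\paragraph{Number of machines.}
As $t_1\in I_\ell$, we get $1/p\le Cw^{-1}e^{(t_1-\mu)^2/2}\le Cm\sqrt{\log d}$. Hence $\Mc\le M$ for a suitable $C_0$. We also have
\begin{equation}\label{eq:invp}
1/p\le CF_\circ .
\end{equation}
Indeed, if $T=\mu$ then $t_0=t_1=\mu$ and $w^{-1}\le F(\mu)$. Otherwise $w^{-1}=de^{-T^2/2}\le de^{-t_1^2/2}$, and so $w^{-1}e^{(t_1-\mu)^2/2}\le2F_0(t_1)\le2F_\circ$.

\paragraph{Correctness.}
Fix a machine $i$ and an index $j$. Condition on a pilot set that does not contain $j$ and on the observations in it. This fixes $\hat k=k$, while $x_{i,j}$ is still $\Nor(\mu_j,1)$. There are three cases.

If $\mu\le\mu_j\le s_k$, then $\phi(x-\mu_j)\ge\phi(x-\mu)$ on $I_k$. The probability of a vote for $j$ is thus at least $p_k\cdot p/p_k=p$.
If $\mu_j>s_k$, then $x_{i,j}\ge s_k$ with probability at least $1/2$, and each such value produces a vote with probability at least $2p$. The probability of a vote is again at least $p$.
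If $\mu_j=0$, the probability of a vote is at most
\begin{equation}\label{eq:nullvote}
p\left(e^{\mu^2/2-\mu s_k}+2\Phi^c(s_k)\right)\le p\left(e^{-2}+2\Phi^c(2)\right)\le p/5,
\end{equation}
because $s_k\ge t_0\ge2$ and $\mu t_0-\mu^2/2\ge\mu t_0/2\ge2$.

Since $\Pr[j\notin U_i]=1/2$, each machine votes for a support index with probability at least $p/2$, and for any other index with probability at most $p/10$. The machines are independent. Put $\bar v=\Mc p/2\ge16\log d$, so that the vote threshold is $\bar v/2$. By stochastic domination and the Chernoff bounds, a support index is rejected with probability at most $e^{-\bar v/8}$. Any other index is accepted with probability at most $e^{-9\bar v/70}$, by taking $\lambda=\bar v/5$ and $\delta=3/2$. Both are at most $d^{-2}$, and a union bound gives $\Pr[\hat S\ne S]\le1/d$.

\paragraph{Quality of the chosen window.}
Let $\lambda_k=\sum_{j=1}^d\Pr[\mu_j+Z\in I_k]$. We claim that
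\begin{equation}\label{eq:select}
\E\left[\lambda_{\hat k}/p_{\hat k}\right]\le CF_\circ .
\end{equation}
The count $N_k$ is a sum of independent Bernoulli variables with mean $\lambda_k/2$. By the choice of $\hat k$,
\[
\frac{\lambda_{\hat k}}{p_{\hat k}}\le4\min_k\frac{N_k}{p_k}+\frac1p\sum_{k=0}^\ell\lambda_k\one\{N_k\le\lambda_k/4\},
\]
and therefore
\begin{equation}\label{eq:select2}
\E\left[\frac{\lambda_{\hat k}}{p_{\hat k}}\right]\le2\min_k\frac{\lambda_k}{p_k}+\frac1p\sum_{k=0}^\ell\lambda_ke^{-\lambda_k/16}.
\end{equation}
For the first term, let $t$ attain $F_\circ$ and let $I_k$ contain $t$. Apply \eqref{eq:smooth} to the indices with $|t-\mu_j|\le2\sqrt{\log d}$. Each remaining index contributes at most $Cwd^{-2}$ to $\lambda_k$. Thus $\lambda_k\le Cw(1+\sum_je^{-(t-\mu_j)^2/2})$, and \eqref{eq:pk} gives $\lambda_k/p_k\le CF_\circ$.

For the second term, by \eqref{eq:invp} it suffices to bound the sum by a constant. The zero entries alone give
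\begin{equation}\label{eq:lam}
\lambda_k\ge c\,dw\,e^{-s_k^2/2}\qquad\text{for all }k .
\end{equation}
If $\ell=0$ the sum is clearly bounded. Otherwise $T=\sqrt{2\log(dw)}\ge1/w$ and $s_k\le T-(\ell-k)w$. Then \eqref{eq:lam} gives $\lambda_k\ge ce^{(T^2-s_k^2)/2}\ge ce^{(\ell-k)/2}$. Since $\lambda e^{-\lambda/16}\le C/\lambda$, the sum is dominated by a geometric series. This proves \eqref{eq:select}.

\paragraph{Communication.}
Given its pilot set and pilot observations, with $\hat k=k$, the expected number of votes of a machine is at most
\[
p\,\lambda_k/p_k+2p\left(K+d\,\Phi^c(s_k)\right).
\]
By \eqref{eq:pk} and \eqref{eq:lam}, $d\,\Phi^c(s_k)\le C\lambda_k/p_k$. By \eqref{eq:select} and $\Mc p=O(\log d)$, the expected total number of votes is $O((K+F_\circ)\log d)$. Each costs $O(\log d)$ bits. The requests and list lengths cost $O(\Mc\log d)$ bits, which is $O(F_\circ\log^2d)$ by \eqref{eq:invp}. This proves \eqref{eq:oracle}.

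For the last assertion of the theorem, let $t^*$ minimize $F$ on $[\mu,t_1]$. Lemma \ref{lem:B}(c) gives $F(t^*)\le2\B(\muv,m)$, so it suffices to show that $t^*\ge t_0$. If $\mu\ge2$ then $t_0=\mu$. If $\B(\muv,m)\le d/250$, then $\frac d2e^{-\mu t^*}\le F(t^*)\le d/125$, and so $\mu t^*\ge\log62.5>4$. \qed

\subsection{Proof of Theorem \ref{thm:few}}

A machine sends a given non-support index with probability at most $\Phi^c((1-\delta)\mu)\le d^{-(1-\delta)^2r}$. This gives the communication bound. By a union bound over subsets of the machines, that index receives at least $(1-\delta)\Mc$ votes with probability at most $2^{\Mc}d^{-(1-\delta)^3r\Mc}$. Likewise, a machine omits a given support index with probability at most $d^{-\delta^2r}$, and more than $\delta\Mc$ machines omit it with probability at most $2^{\Mc}d^{-\delta^3r\Mc}$. Summing over the indices proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

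We begin with a two-party lemma. Its proof follows \citet{baryossef2004}, with the added observation that the first party's entire input can be revealed.

Let $n,\ell\ge1$, and consider the path with $2\ell$ edges through the points
\[
(0,0),\ (1,0),\ (1,1),\ (2,1),\ \dots,\ (\ell,\ell-1),\ (\ell,\ell).
\]
Independently for each $j\in[n]$, choose a uniform edge $D_j$ and a uniform endpoint $(a_j,b_j)$ of it. Alice holds $a=(a_j)$ and Bob holds $b=(b_j)$. They share a finite-valued random variable $R$, independent of the edges and endpoints, and may use private randomness. They run a protocol of bounded length that is defined for all $a,b\in\{0,\dots,\ell\}^n$. As for any two-party protocol, its transcript $Y$ satisfies
\begin{equation}\label{eq:rect}
\Pr[Y=y\mid R,a,b]=f_y(R,a)\,g_y(R,b)
\end{equation}
for some nonnegative functions $f_y,g_y$.

\begin{lemma}\label{lem:path}
Let $Q_{j,k}$ be the law of $(R,a,Y)$ when $(a_j,b_j)$ is overwritten by $(0,k)$ before the protocol is run. Then
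\[
\sum_{j=1}^n h^2(Q_{j,0},Q_{j,\ell})\le8\ell^2H(Y),
\]
where the entropy is computed without overwriting.
\end{lemma}
\begin{proof}
Given $(D,R)$ the pairs $(a_j,b_j)$ are independent, so
\begin{equation}\label{eq:dsum}
\sum_{j=1}^n I(Y;a_j,b_j\mid D,R)\le H(Y).
\end{equation}
Fix $j$ and a value $\omega$ of $W=(R,D_{-j})$. Every edge fixes one of its two coordinates, so $a_{-j}$ and $b_{-j}$ are independent given $W=\omega$. By \eqref{eq:rect}, the conditional law of $Y$ when $(a_j,b_j)$ is set to $(k,k')$ is
\[
P_{kk'}(y)=\bar f_y(k)\,\bar g_y(k'),
\]
where $\bar f_y$ and $\bar g_y$ are the averages of $f_y$ and $g_y$ over $a_{-j}$ and $b_{-j}$. Lemma \ref{lem:js}, the Cauchy--Schwarz inequality and the triangle inequality along the path give
\[
I(Y;a_j,b_j\mid D_j,W=\omega)\ge\frac1{2\ell}\sum_{\text{edges }\{v,v'\}}h^2(P_v,P_{v'})\ge\frac{h^2(P_{00},P_{\ell\ell})}{4\ell^2}.
\]
By the inequality of arithmetic and geometric means,
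\begin{align*}
1-h^2(P_{00},P_{\ell\ell})&\le\sum_y\frac{\bar f_y(0)+\bar f_y(\ell)}2\sqrt{\bar g_y(0)\bar g_y(\ell)}\\
&=1-\tfrac12h^2(P_{00},P_{0\ell})-\tfrac12h^2(P_{\ell0},P_{\ell\ell}).
\end{align*}
Hence $h^2(P_{00},P_{0\ell})\le8\ell^2I(Y;a_j,b_j\mid D_j,W=\omega)$.

When $(a_j,b_j)$ is set to $(0,k)$, the conditional law of $(a_{-j},Y)$ is $\Pr[a_{-j}\mid\omega]\,f_y(R,a)\,\bar g_y(k)$. The $h^2$ between these laws for $k=0$ and $k=\ell$ is
\[
1-\sum_y\bar f_y(0)\sqrt{\bar g_y(0)\bar g_y(\ell)}=h^2(P_{00},P_{0\ell}).
\]
Averaging over $\omega$ and discarding $D_{-j}$ gives $h^2(Q_{j,0},Q_{j,\ell})\le8\ell^2I(Y;a_j,b_j\mid D,R)$. Now apply \eqref{eq:dsum}.
\end{proof}

We turn to the theorem. Set $C_1=64C_*$, and let $F_*$ be the minimum of $F$ on $[\mu,\mu+\sqrt{2\log(C_1M)}]$, so that $\B(\muv,C_1M)=K+F_*$.

\paragraph{Step 1: simplifying the protocol.}
Consider a protocol with success probability at least $2/3$ and expected communication $B$ on a random permutation of $\muv$. Stop it after $n_0=\lfloor6B\rfloor$ steps. By Markov's inequality it still succeeds with probability at least $1/2$, and we can fix all its randomness so that this remains true. The resulting deterministic protocol takes at most $n_0$ steps on \emph{every} input. It suffices to prove that $n_0\ge c(K+F_*)/\log^5d$.

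There are at most $2^{n_0}$ possible outputs. Hence $2^{n_0}\ge\frac12\binom dK\ge\frac12\max\{d,2^K\}$, and
\begin{equation}\label{eq:count}
n_0\ge c(K+\log d).
\end{equation}
We may therefore assume that $F_*\ge2(K+\sqrt{\log d})$. Lemma \ref{lem:B}(a) then gives
\begin{equation}\label{eq:nulls}
F_*\le2d\,e^{-\mu^2/2}\le 2d .
\end{equation}
In particular, we may also assume that $n_0\le d$.

At most $M'=\min\{M,n_0\}$ machines are contacted in any run. We simulate the protocol on $M'$ machines as follows. When the center would contact its $k$-th distinct machine, it sends that machine's name to machine $k$, which then plays its role. Since the samples are i.i.d.\ given the mean, the law of the output is unchanged. The new protocol takes at most $n_0(1+\lceil\log_2M\rceil)\le Cn_0\log^2d$ steps. Let $\Pi$ be its full transcript, and let $\Pi_i$ be the binary string exchanged on link $i$.

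\paragraph{Step 2: reduction to single links.}
Call the indices of $\muv$ \emph{labels}. Pick a label $u^*$ with $\mu_{u^*}=\mu$, and let $\etav$ be $\muv$ with this entry replaced by zero. For a uniform permutation $\sigma$ of $[d]$, define $\thv$ by $\theta_{\sigma(u)}=\eta_u$, and let $J=\sigma(u^*)$. Then $\thv+\mu\mathbf e_J$ is a uniform permutation of $\muv$. Given $\thv$, the index $J$ is uniform among its $d-K+1$ zeros.

In the \emph{null experiment} all machines sample from $\Nor(\thv,\mathbf I_d)$. Let $H_i$ be the entropy of $\Pi_i$ in this experiment. Binary strings $\pi$ have a prefix-free encoding of length $2|\pi|+1$. Thus $H_i\le2\E|\Pi_i|+1$, and
\begin{equation}\label{eq:Hsum}
\sum_{i=1}^{M'}H_i\le Cn_0\log^2d .
\end{equation}
For a distribution $\gamma$ on $\R$, let $P_{i,\gamma}$ be the law of $(\thv,J,\Pi_i)$ when, in the null experiment, the single observation $x_{i,J}$ is replaced by an independent draw from $\gamma$. Put $\gamma_0=\Nor(0,1)$ and
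\[
\Delta_i(\gamma)=h^2(P_{i,\gamma_0},P_{i,\gamma}).
\]
This function is convex in $\gamma$ and is at most one. We claim that
\begin{equation}\label{eq:need}
\sum_{i=1}^{M'}\Delta_i(\Nor(\mu,1))\ge\frac1{32C_*}.
\end{equation}
The event $\hat S=\operatorname{supp}(\thv)\cup\{J\}$ has probability at most $1/(d-K+1)\le1/4$ in the null experiment. It has probability at least $1/2$ when all machines have mean $\thv+\mu\mathbf e_J$. The two laws of $(\thv,J,\Pi)$ thus have $h^2\ge1/32$. Apply Lemma \ref{lem:sub} conditionally on $(\thv,J)$. Under this conditioning, the probability of a feasible transcript $\pi$ is the product over $i$ of the probability that machine $i$ gives the replies recorded in $\pi_i$. If only the mean of machine $i$ is changed, the likelihood ratio of $\Pi$ is therefore a function of $\Pi_i$. So the $i$-th distance in Lemma \ref{lem:sub} can be computed from $\Pi_i$ alone. Averaging over $(\thv,J)$ proves \eqref{eq:need}.

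\paragraph{Step 3: embedding the two-party problem.}
The next lemma shows that a link barely reacts when $x_{i,J}$ is moved to a distant level, provided that every step of some route to that level is plausible for many labels.

\begin{lemma}\label{lem:embed}
Let $\gamma_1,\dots,\gamma_\ell$ be distributions on $\R$. Let $G_0$ be a set of $n\ge1$ labels that contains $u^*$ and on which $\etav$ vanishes. Suppose that numbers $q_{u,k}\ge0$, for $u\notin G_0$ and $k\in[\ell]$, satisfy
\begin{align}
\sum_{k=1}^\ell q_{u,k}(\gamma_{k-1}+\gamma_k)&\le\Nor(\eta_u,1)\ \text{ as measures}&&\text{for every }u\notin G_0,\label{eq:dom}\\
\sum_{u\notin G_0}q_{u,k}&\ge2n&&\text{for every }k\in[\ell].\label{eq:many}
\end{align}
Then for every $i$,
\[
\Delta_i(\gamma_\ell)\le\frac{C\ell^2(H_i+\ell\log d)}{n}.
\]
\end{lemma}
\begin{proof}
For the path distribution above, let $\nu_k=\E[\gamma_{b_1}\mid a_1=k]$. Then $\nu_0=\gamma_0$, and $\nu_k\le\gamma_{k-1}+\gamma_k$ for $k\ge1$.

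Let $z_u=x_{i,\sigma(u)}$. In the null experiment the variables $z_u\sim\Nor(\eta_u,1)$ are independent of each other, of $\sigma$ and of the other machines' samples. By \eqref{eq:dom}, we can generate them as follows. Independently, each $u\notin G_0$ receives mark $k\in[\ell]$ with probability $q_{u,k}$, and otherwise stays unmarked. If its mark is $k$, then $z_u\sim\nu_k$. If it is unmarked, $z_u$ is drawn from the normalization of $\Nor(\eta_u,1)-\sum_kq_{u,k}\nu_k$. For $u\in G_0$ we draw $z_u\sim\nu_0$. Let $\kappa$ be the vector of marks. Replacing $z_{u^*}$ does not affect $\kappa$.

Call $\kappa$ \emph{good} if each mark occurs at least $n$ times. By \eqref{eq:many} and Chebyshev's inequality, $\kappa$ is good except with probability at most $2\ell/n$. Fix a good value $\kappa_0$, and let $G_k$ consist of the first $n$ labels with mark $k$.

We now build a protocol for Alice and Bob. Create $d$ \emph{slots}: $n$ live slots numbered $1,\dots,n$, another $n\ell$ padding slots, and one fixed slot for each label outside $G_0\cup\dots\cup G_\ell$. The shared variable $R$ is a uniform bijection from the slots to the coordinates $[d]$.
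\begin{enumerate}
\item Live slot $j$ has type $a_j$. Alice announces the counts $n_k'=|\{j:a_j=k\}|$ for $0\le k\le\ell$. The padding slots receive types in increasing order, with $n-n'_k$ slots of type $k$. Each type now has exactly $n$ slots, and Bob knows the types of the padding slots.
\item For each $k$, Alice places the labels of $G_k$ in the slots of type $k$, in increasing order. Composing this placement with $R$ defines $\sigma$, and hence $\thv$. She privately draws the samples of all machines other than $i$ from $\Nor(\thv,\mathbf I_d)$.
\item Bob privately draws one value per slot. He uses $\gamma_{b_j}$ for live slot $j$, and $\nu_k$ for a padding slot of type $k$. For the fixed slot of label $u$ he uses the law of $z_u$ given $\kappa=\kappa_0$. Arranged by $R$, these values form $\x_i$.
\item Alice plays the center and the other machines, and Bob plays machine $i$. They exchange the string $\Pi_i$.
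\end{enumerate}
The transcript $Y$ consists of the counts and $\Pi_i$.

Under the path distribution, condition on any value of $a$. Then $\sigma$ is uniform. The values in the slots are independent of $\sigma$ and of each other, and the value in a slot of type $k$ has law $\nu_k$. The simulation is therefore exactly the null experiment given $\kappa=\kappa_0$. In particular,
\[
H(Y)\le H(\Pi_i\mid\kappa=\kappa_0)+\ell\log_2(n+1).
\]
Next, overwrite $(a_j,b_j)$ by $(0,k)$ and again condition on $a$. The same description holds, except that slot $j$, which holds a label of $G_0$, has a value drawn from $\gamma_k$. The labels of $G_0$ are interchangeable, since all have mean zero and law $\gamma_0$ given $\kappa$. We may thus rename this label $u^*$. It follows that $(\thv,R(j),\Pi_i)$ has law $P_{i,\gamma_k}(\,\cdot\mid\kappa_0)$, for every $j$. This triple is a function of $(R,a,Y)$. By data processing and Lemma \ref{lem:path},
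\[
n\,h^2\big(P_{i,\gamma_0}(\,\cdot\mid\kappa_0),P_{i,\gamma_\ell}(\,\cdot\mid\kappa_0)\big)\le8\ell^2\big(H(\Pi_i\mid\kappa=\kappa_0)+\ell\log_2(n+1)\big).
\]
Average over $\kappa_0$, using joint convexity, the bound $H(\Pi_i\mid\kappa)\le H_i$, and $h^2\le1$ when $\kappa_0$ is not good. This gives
\[
\Delta_i(\gamma_\ell)\le\frac{8\ell^2(H_i+\ell\log_2(n+1))+2\ell}{n},
\]
which proves the lemma because $n\le d$.
\end{proof}

\paragraph{Step 4: decomposing $\Nor(\mu,1)$.}
We now use a new grid. For $k\ge1$ let $s_k=\mu+(k-1)w$ and $I_k=[s_k,s_k+w)$. Let $\bar\ell$ be the largest $k$ with $s_k\le\mu+\sqrt{2\log(C_1M')}$. Since $M'\le d$, we have $s_{\bar\ell}-\mu\le2\sqrt{\log d}$ and $\bar\ell\le C\log d$. Let $p_k=\Pr[\mu+Z\in I_k]$. Let $\gamma_k$ be $\Nor(\mu,1)$ conditioned on $I_k$, and let $\gamma_-$ be $\Nor(\mu,1)$ conditioned on $(-\infty,\mu)$. The mass above $I_{\bar\ell}$ is at most $1/(C_1M')$, so by convexity
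\begin{equation}\label{eq:decomp}
\Delta_i(\Nor(\mu,1))\le\frac12\Delta_i(\gamma_-)+\sum_{\ell=1}^{\bar\ell}p_\ell\,\Delta_i(\gamma_\ell)+\frac1{C_1M'}.
\end{equation}
In both applications of Lemma \ref{lem:embed} below we have $n\le d/8$, and $G_0$ consists of $u^*$ and any $n-1$ zero entries of $\muv$. At least half of the zero entries of $\muv$, and so at least $d/4$ of them, lie outside $G_0$.

For the first term of \eqref{eq:decomp}, note that $\gamma_-\le2e^{\mu^2/2}\gamma_0$. Apply Lemma \ref{lem:embed} with $\ell=1$, with $\gamma_-$ in place of $\gamma_1$, and with
\[
q_{u,1}=\tfrac13e^{-\mu^2/2}\one\{\eta_u=0\},\qquad n=\lfloor de^{-\mu^2/2}/24\rfloor .
\]
Conditions \eqref{eq:dom} and \eqref{eq:many} are immediate. If $n=0$, use $\Delta_i\le1$ instead. In both cases \eqref{eq:nulls} yields
\begin{equation}\label{eq:low}
\Delta_i(\gamma_-)\le C(H_i+\log d)/F_* .
\end{equation}

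Now fix $1\le\ell\le\bar\ell$, and put $\Lambda=wF_*e^{-(s_\ell-\mu)^2/2}$. For a small universal constant $c_1\le1$, define
\begin{align*}
q_{u,1}&=c_1w\,e^{-\mu^2/2}\,\one\{\eta_u=0\},\\
q_{u,k}&=c_1w\,e^{-(s_k-\eta_u)^2/2}\,\one\big\{|s_k-\eta_u|\le\sqrt{2\log d}\big\},\qquad 2\le k\le\ell .
\end{align*}
By \eqref{eq:smooth}, each $\gamma_k$ with $1\le k\le\bar\ell$ has density at most $C/w$. Applying \eqref{eq:smooth} again, the $k$-th term in \eqref{eq:dom} has density at most $Cc_1\phi(x-\eta_u)$, for every $k\in[\ell]$. For $k\ge2$ this term is supported on $[s_k-w,s_k+w)$. So at most three terms are nonzero at any point, and \eqref{eq:dom} holds if $c_1$ is small enough.

Suppose that $\Lambda\ge32/c_1$, and let $n=\lfloor c_1\Lambda/16\rfloor$. Then $c_1\Lambda/32\le n\le d/8$ by \eqref{eq:nulls}. We verify \eqref{eq:many}. For $k=1$, Eq.~\eqref{eq:nulls} gives
\[
\sum_{u\notin G_0}q_{u,1}\ge c_1w\,\frac d4\,e^{-\mu^2/2}\ge\frac{c_1wF_*}8\ge2n .
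\]
For $2\le k\le\ell$, the inequality $F(s_k)\ge F_*$ gives $\sum_{j}e^{-(s_k-\mu_j)^2/2}\ge(\Lambda-1)/w$. Removing the zero entries of $\muv$ that lie in $G_0$ loses at most half of this sum. Removing $u^*$ loses at most $1$. Removing the labels with $|s_k-\eta_u|>\sqrt{2\log d}$ also loses at most $1$. Hence
\[
\sum_{u\notin G_0}q_{u,k}\ge c_1w\left(\frac{\Lambda-1}{2w}-2\right)\ge\frac{c_1(\Lambda-5)}2\ge2n .
\]
Lemma \ref{lem:embed} now gives $\Delta_i(\gamma_\ell)\le C\ell^2(H_i+\ell\log d)/\Lambda$. If $\Lambda<32/c_1$, the same bound follows from $\Delta_i\le1$. Finally, $p_\ell\le we^{-(s_\ell-\mu)^2/2}=\Lambda/F_*$, so
\begin{equation}\label{eq:high}
p_\ell\,\Delta_i(\gamma_\ell)\le C\ell^2(H_i+\ell\log d)/F_* .
\end{equation}

\paragraph{Step 5: summing over links.}
Insert \eqref{eq:low} and \eqref{eq:high} into \eqref{eq:decomp}, and sum over $i$. By \eqref{eq:need}, \eqref{eq:Hsum} and $M'\le n_0$,
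\[
\frac1{32C_*}\le\frac{C\log^3d}{F_*}\sum_{i=1}^{M'}\left(H_i+\log^2d\right)+\frac1{C_1}\le\frac{Cn_0\log^5d}{F_*}+\frac1{64C_*}.
\]
Thus $n_0\ge cF_*/\log^5d$. Together with \eqref{eq:count}, this proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:opt}}

As $r$ is fixed, $\mu\ge2$ for large $d$. Suppose first that $m\ge1$, and let $m'=C_1M$, so that $m'/m=O(\log^{1.5}d)$. By Theorems \ref{thm:window} and \ref{thm:lower}, both $B^*(\muv,M)$ and the cost of the Window algorithm lie between $c\B(\muv,m')/\log^5d$ and $C\B(\muv,m)\log^2d$. By Lemma \ref{lem:B}(b),
\[
\log\frac{\B(\muv,m)}{\B(\muv,m')}\le\mu\min\left\{\sqrt{2\log(m'/m)},\ \frac{\log(m'/m)}{\sqrt{2\log m}}\right\}.
\]
The right-hand side is always $o(\log d)$, and it is $O_\epsilon(\log\log d)$ if $M\ge d^\epsilon$. If $m\ge d^{(1-\sqrt r)^2}$ then $\mu+\sqrt{2\log m}\ge T$, and Lemma \ref{lem:B}(c) gives $\B(\muv,m)\le2\B(\muv,m')$. This proves (a), and also (b) when $m\ge1$.

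If $m<1$, Lemma \ref{lem:B}(a,b) shows that $\B(\muv,M)$ and $\B(\muv,C_1M)$ both equal $(K+d^{1-r})d^{o(1)}$. The lower bound in (b) is Theorem \ref{thm:lower}. For the upper bound, apply Theorem \ref{thm:few} with a small fixed $\delta$. Take $\Mc=\lceil2/(r\delta^3)\rceil$ if $M\to\infty$, and $\Mc=\lfloor1/r\rfloor+1$ if $K=d^{o(1)}$ and $M>1/r$. In both cases the error probability tends to zero, and the cost is at most $(K+d^{1-r})d^{2\delta+o(1)}$. Letting $\delta\to0$ sufficiently slowly completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:two}}

\paragraph{Part (a).}
Write $t=s\sqrt{2\log d}$ with $\sqrt r\le s\le\sqrt r+\sqrt\beta$. Uniformly in $s$,
\[
F_0(t)=d^{(s-\sqrt r)^2+1-s^2+o(1)},\qquad F_1(t)=d^{(s-\sqrt r)^2+\max\{0,\,\alpha-(s-A)^2\}+o(1)}.
\]
The first exponent equals $1+r-2\sqrt r\,s$ and is decreasing. The second is nondecreasing. They meet at $s^*=\min\{1,(1-\alpha+A^2)/(2A)\}$, and $s^*\ge\sqrt{1-\alpha}>\sqrt r$. Their maximum is therefore smallest at $s=\min\{s^*,\sqrt r+\sqrt\beta\}$. Hence $\B(\muv^A,M)=d^{\rho(A)+o(1)}$, and Corollary \ref{cor:opt} applies.

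\paragraph{Part (b).}
The stated exponent is at least $\alpha+(\sqrt{1-\alpha}-\sqrt r)^2>\alpha$, so it equals $\rho(\sqrt{1-\alpha})$. Part (a) gives the lower bound. For any admissible vector, $F_1(t)\le(K+\sqrt{\log d})e^{(t-\mu)^2/2}$, which is at most $d^{o(1)}F_0(t)$ when $s\le\sqrt{1-\alpha}$. The upper bound follows by taking $s=\min\{\sqrt{1-\alpha},\sqrt r+\sqrt\beta\}$ and applying Lemma \ref{lem:B}(b) and Theorem \ref{thm:window}.

\paragraph{Part (c).}
Let $q$ be the probability that a machine reports the weak index. Both algorithms return the $K$ indices with the most votes. If the weak index gets no vote, success requires that no zero entry gets a vote either. Given the messages and the positions of the strong entries, the weak index is then uniform among $d-K+1$ positions. The success probability is thus at most $\Mc q+1/(d-K+1)$, and so $\Mc\ge1/(2q)$.

Let $t^\circ=\sqrt{2(1-\alpha)\log d}$, and define
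\[
R_0(t)=\frac{(d-K)\Phi^c(t)}{\Phi^c(t-\mu)},\qquad R_1(t)=\frac{(K-1)\Phi^c(t-A\sqrt{2\log d})}{\Phi^c(t-\mu)}.
\]
Since $\Phi^c$ is log-concave, $R_0$ is nonincreasing and $R_1$ is nondecreasing. Using $\log\Phi^c(y)\sim-y^2/2$ as $y\to\infty$ and $A\ge\sqrt{1-\alpha}$, both $R_0(t^\circ)$ and $R_1(t^\circ)$ equal $d^{1+r-2\sqrt{r(1-\alpha)}+o(1)}$.

For thresholding at $t$ we have $q=\Phi^c(t-\mu)$. The expected number of reported indices is at least $(R_0(t)+R_1(t))/2\ge\min\{R_0(t^\circ),R_1(t^\circ)\}/2$.

For Top-$L$, we may assume $2L<d-K$, since otherwise a single machine reports $\Omega(d)$ indices. Choose $t$ with $(d-K)\Phi^c(t)=2L$. As $L\ge K\ge d^\alpha$, we have $t\le t^\circ$. The weak index is reported only if its observation exceeds $t$, or if fewer than $L$ zero entries have observations above $t$. By the Chernoff bound, $q\le\Phi^c(t-\mu)+e^{-L/4}\le2\Phi^c(t-\mu)$ for large $d$. The number of reported indices is therefore $L\Mc\ge R_0(t)/8\ge R_0(t^\circ)/8$. Both algorithms send explicit lists of indices, so the claim follows. \qed

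\end{document}
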